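# The Price of Removing Random Consistency: A Sharp Resolution Limit for Similarity-Trained Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pure Square Euclidean Distance (PSED) trains a representation by comparing its similarity matrix with the class adjacency matrix and subtracting the value expected under permuted labels. We ask how accurately one can classify from a representation that minimizes it. The uncorrected distance loses nothing, but PSED can merge classes that are almost perfectly distinguishable. For $k$ balanced classes with Bayes error $R^*$, every minimizer retains accuracy at least $1/(1+2kR^*)$. For every $2\le N<k$, we determine within a factor $1+1.1/k$ the least Bayes error at which the accuracy can fall to $N/k$. The same law holds for every monotone pairwise loss that is unbiased on non-informative matrices. For arbitrary class proportions and bounded ReLU features, the worst-case ratio of the resulting error to $R^*$ is $\Theta(1/(C(1-C)))$, where $C$ is the probability that two labels agree by chance. Finally, dividing PSED by the square root of the informativeness of the similarity matrix keeps the chance correction and restores Bayes consistency.

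## 1. Introduction

A network can be trained in two parts. The hidden layers learn to make samples of one class similar, and a classifier is fitted to their output. Whatever the first part discards is unavailable to the second, so the similarity loss sets a ceiling on accuracy.

Wang et al. (2025) follow this design in their Algorithm 1. For a similarity matrix $\mathbf K$ and one-hot labels $\boldsymbol Y$, they start from the Square Euclidean Distance (SED) $\|\mathbf K-\boldsymbol Y\boldsymbol Y^T\|_F^2$. They observe that it scores the non-informative matrices $(1-a)\boldsymbol I+a\boldsymbol J$ unequally, and they subtract its mean over label permutations. Their closed form for the result can be written as

$$
d_{PSED}(\mathbf K)=2\sum_{i\ne j}(\hat C-S_{ij})\mathbf K_{ij},\tag{1}
$$

where $S_{ij}=\mathbb 1\{Y_i=Y_j\}$ and $\hat C$ is the average of $S_{ij}$ over $i\neq j$. They show that (1) vanishes on non-informative matrices, and they bound the gap between its empirical and expected values.

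This leaves open whether a representation with optimal expected PSED is good for classification. With deterministic labels it is. With slightly ambiguous labels it can be very poor. There is a problem with 100 balanced classes and Bayes accuracy 97.9% on which every minimizer limits every classifier to 20%.

We determine how large this loss can be. The contributions are as follows.

- For balanced classes, we prove an accuracy guarantee for similarities with values in $[0,1]$, and show that it is sharp up to a factor $1+1.1/k$ in the Bayes error.
- For arbitrary class proportions, we prove that minimizing PSED over bounded ReLU features gives error at most $8R^*/(C(1-C))$. A linear classifier achieves twice this bound, and the constant 8 cannot be lowered below 0.46.
- We show that no monotone pairwise loss can be unbiased and escape the limit, whereas a normalized PSED on three samples can.

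All proofs are given in the Appendix.

## 2. Related Work

The question connects classification guarantees for similarity losses with the side effects of chance correction.

### 2.1. Similarity Losses and Classification

For two classes, Bao et al. (2022) give an exact relation between pairwise error and classification error, and note that their theory does not cover more classes. Duan et al. (2020) prove two-stage training optimal when all differently labeled samples are placed at maximal distance.

For balanced classes, minimizing expected PSED amounts to maximizing the Hilbert–Schmidt independence criterion (HSIC; Gretton et al., 2005) between features and labels. Wu et al. (2022) show that layer-wise HSIC maximization reaches the class adjacency matrix when identical inputs never have conflicting labels. Sadeghi et al. (2021) recover the regression function from a related objective under a covariance constraint. Li et al. (2026) prove calibration inequalities for contrastive losses, with retrieval as the target.

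On the negative side, Liu & Ruan (2024) show that HSIC maximization can miss relevant input variables. To our knowledge, matching upper and lower bounds on the multi-class error of PSED or HSIC optima with ambiguous labels are new.

### 2.2. Chance Correction

Fortunato & Barthélemy (2007) found that modularity, which also subtracts a null expectation, merges small communities. We borrow their term *resolution limit*, and Property 3 below rests on their mechanism. Our main task is the converse: to show that nothing substantially worse can happen, even for continuous features. Property 2 is a pairwise counterpart of the conflict between proper and equitable forecast scores (Jolliffe & Stephenson, 2008).

## 3. Definition and Analytic Form

Let $Y\in\{1,\dots,k\}$ have posterior vector $\eta(X)$, and let $(X',Y')$ be an independent copy of $(X,Y)$. Put

$$
R^*=1-\mathbb E\max_y\eta_y(X),\qquad S=\mathbb 1\{Y=Y'\},\qquad C=\mathbb ES,\qquad G=\langle\eta(X),\eta(X')\rangle .
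$$

We assume $C<1$. The problem is *balanced* if $Y$ is uniform, in which case $C=1/k$.

A representation is any measurable map $Z=h(X)$. We write $R(h)$ for the least error of a classifier that sees only $Z$, and $\mathrm{Acc}(h)=1-R(h)$. Given a symmetric similarity $\kappa$, let $K=\kappa(Z,Z')$.

**Definition 3.1.** A similarity $\kappa$ is *admissible* if it takes values in $[0,1]$, equals 1 only on identical arguments, and admits points $z_1,\dots,z_k$ with $\kappa(z_r,z_s)=\mathbb 1\{r=s\}$. A *ReLU representation* takes values in $\{z\in\mathbb R^d:z\ge0,\ \|z\|\le1\}$ for some finite $d$ and uses the inner product. Infima over ReLU representations range over all $d$.

Some bound on the features is necessary, because (1) is linear in $\mathbf K$ and would otherwise be unbounded below. The ReLU inner product in width at least $k$ is admissible. So are the cosine of such features, equality of cluster indices, and the RBF kernel when clusters may be infinitely far apart.

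Define the population loss

$$
L(h)=\mathbb E[(C-S)K]=\mathbb E[(C-G)K].\tag{2}
$$

**Proposition 3.2.** *On $n$ independent samples, $d_{PSED}/(2n(n-1))\to L(h)$ almost surely. For balanced problems, $\mathbb E\,d_{PSED}=2(n-2)(n+1)L(h)$ for every $n\ge2$.*

Our balanced results therefore hold at every batch size $n\ge3$. Unless stated otherwise, a minimizer means a minimizer of $L$.

## 4. Properties Analysis

We first compare the loss before and after the correction.

**Property 1 (Consistency of SED).** The ReLU representation $h=\eta$ minimizes $\mathbb E(K-S)^2$, and every minimizer of this loss has $R(h)=R^*$.

**Property 2 (Every unbiased pairwise loss is a PSED).** Let $\ell:[0,1]\times\{0,1\}\to\mathbb R$ satisfy two conditions:

- *monotonicity:* $\ell(a,0)-\ell(a,1)$ is strictly increasing in $a$;
- *unbiasedness:* $\mathbb E\,\ell(a,S)$ does not depend on $a$.

If $\kappa$ is admissible, then $\mathbb E\,\ell(K,S)$ is an increasing affine function of the loss (2) for another admissible similarity.

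**Property 3 (Merging).** Let $\kappa$ be admissible and let $X$ be uniform on $\{1,\dots,k\}$. Divide the classes into $N\ge2$ groups of sizes $g_1,\dots,g_N$. When $X$ is in group $i$, draw $Y$ uniformly from that group with probability $u_i$, and otherwise set $Y=X$. This problem is balanced, with $R^*=\frac1k\sum_i(g_i-1)u_i$. If

$$
u_i>1-\sqrt{1-g_i/k}\quad\text{for all } i,
$$

then minimizers exist and all have accuracy exactly $N/k$.

The reason is visible in (2). SED pulls $K$ toward the probability $G$ that two labels agree. PSED pushes $K$ all the way to 1 as soon as $G$ exceeds the chance level $C$, which is small when there are many classes.

## 5. Classification Ability of the PSED Loss

### 5.1. Balanced Classes

Let $\Lambda:[1,\infty)\to(0,1]$ be the piecewise linear function with $\Lambda(g)=1/g$ at the integers. It is convex and strictly decreasing. Rescale the loss as

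$$
B(h)=k+k^2L(h).
$$

If $h$ maps groups of $g$ classes to the points $z_r$ without error, then $B(h)=g$. The next theorem shows that $B$ acts as a group size in general.

**Theorem 5.1.** *Let the problem be balanced and $\kappa$ admissible.*

*(a) Every $h$ satisfies $B(h)\ge1$ and $\mathrm{Acc}(h)\ge\Lambda(B(h))$.*

*(b) If $\kappa$ is positive semidefinite and $B(h)\le k/2$, some classifier that is linear in the feature map of $\kappa$ has accuracy at least $1/B(h)$.*

*(c) $\displaystyle\inf_hB(h)\le k-(k-1)\Big(1-\frac{kR^*}{k-1}\Big)^2\le1+2kR^*$.*

*In particular, every minimizer satisfies*

$$
\mathrm{Acc}(h)\ \ge\ \Lambda(1+2kR^*)\ \ge\ \max\Big\{1-kR^*,\ \frac1{1+2kR^*}\Big\}.\tag{3}
$$

If $L(h)$ is only within $\delta$ of its infimum, the same argument gives accuracy at least $\Lambda(1+2kR^*+k^2\delta)$. This form also holds for the ordinary RBF kernel.

To state the sharpness, let $\varepsilon_{k,N}$ be the infimum of $R^*$ over balanced problems that have a minimizer with accuracy at most $N/k$.

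**Theorem 5.2.** *Let $\kappa$ be admissible and $2\le N<k$. Write $k=g_1+\dots+g_N$ with integers differing by at most one, and put $\rho=\sum_i\frac{g_i(g_i-1)}{k(k-1)}$. Define*

$$
\varepsilon^-=\frac{k-1}{k}\big(1-\sqrt{1-\rho}\big),\qquad
\varepsilon^+=\frac1k\sum_i(g_i-1)\big(1-\sqrt{1-g_i/k}\big).
$$

*Then*

$$
\varepsilon^-\le\varepsilon_{k,N}\le\varepsilon^+\le\Big(1+\frac{1.1}k\Big)\varepsilon^- .
$$

These bounds do not depend on the similarity. By Property 2, they also hold for every monotone unbiased pairwise loss. Table 1 evaluates them.

*Table 1. Bayes error at which a PSED minimizer can first fall to the given accuracy.*

| Classes | Accuracy | Critical Bayes error lies in |
|---|---|---|
| 10 | 50% | [5.14%, 5.28%] |
| 100 | 50% | [0.501%, 0.503%] |
| 100 | 20% | [2.020%, 2.026%] |
| 1000 | 10% | [0.4510%, 0.4512%] |
| 1000 | 1% | [5.079%, 5.081%] |

### 5.2. Arbitrary Class Proportions

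Comparing loss values no longer suffices when the classes are unequal. A class of probability $p$ contributes only about $p^2$ to the optimal value, so many small classes can be lost almost unnoticed. We use optimality conditions for the individual neurons instead. The result is a multiplicative bound in the style of Cover & Hart (1967).

**Theorem 5.3.** *For any distribution, let $h_1,h_2,\dots$ be ReLU representations with $L(h_m)\to\inf L$. Then*

$$
\limsup_{m\to\infty}R(h_m)\le\frac{8R^*}{C(1-C)} .
$$

*The same holds for the best linear classifier on $h_m$, with 16 in place of 8.*

The bound involves neither the number of classes nor the probability of the smallest one. It has the right order for every $C$.

**Theorem 5.4.** *For every $C\in(0,1)$ and $\delta>0$, there are two finite problems with chance agreement exactly $C$ and $R^*>0$, in which ReLU minimizers exist and all satisfy, respectively,*

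*(a) $R^*\le C(1-\sqrt C)+\delta$ and $R(h)\ge(1-C)(1-\sqrt C)-\delta$;*

*(b) $R^*\le(1-\sqrt C)^2+\delta$ and $R(h)\ge1-\sqrt C-\delta$.*

*Hence, for each $C$, the supremum of $R(h)/R^*$ over problems and minimizers lies between $0.46/(C(1-C))$ and $8/(C(1-C))$.*

Imbalance thus changes the nature of the limit. At Bayes error $C$, a balanced problem keeps accuracy at least $1/3$ by (3). By (a), an imbalanced problem can drop below $\sqrt C+C$.

## 6. Methodology

Property 2 shows that a monotone unbiased repair cannot be a sum over pairs. One can instead be built from the informativeness measure $d_{infor}$ of Brockmeier et al. (2017), which Wang et al. set aside because it ignores labels.

For an $n\times n$ matrix $\mathbf K$, let $\mathbf K^\circ$ be the vector of its off-diagonal entries minus their mean. If $\mathbf K$ has unit diagonal and entries in $[0,1]$, then $\|\mathbf K^\circ\|^2$ is its squared distance to the non-informative matrices, namely $d_{infor}(\mathbf K)$. Define

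$$
d_{N}(\mathbf K)=\frac{d_{PSED}(\mathbf K)}{2\|\mathbf K^\circ\|},\qquad 0/0:=0 .
$$

The denominator does not involve the labels. So $d_N$ still has permutation mean zero and vanishes on non-informative matrices.

Such normalizations are classical, as in the standardized Mantel (1967) statistic, centered alignment (Cortes et al., 2012) and the spherical score (see Gneiting & Raftery, 2007). What we add is that this one removes the resolution limit at the smallest possible batch size.

**Theorem 6.1.** *Consider ReLU representations and any distribution.*

*(a) For every $n\ge3$, $h=\eta$ minimizes $\mathbb E\,d_N$, and every minimizer of $\mathbb E\,d_N$ has $R(h)=R^*$.*

*(b) If $K$ is not almost surely constant, then $d_N/\sqrt{n(n-1)}\to L(h)/\mathrm{sd}(K)\ge-\mathrm{sd}(G)$ almost surely. If this limit is at most $-(1-\delta)\,\mathrm{sd}(G)$ with $0\le\delta\le1$, then $R(h)-R^*\le(8kC\delta)^{1/4}$.*

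For balanced classes, the last bound is $(8\delta)^{1/4}$ for every $k$. Three samples are necessary: for $n=2$, permuting the labels leaves $\boldsymbol Y\boldsymbol Y^T$ unchanged, so every function of $(\mathbf K,\boldsymbol Y\boldsymbol Y^T)$ with permutation mean zero is identically zero.

## 7. Conclusion

Removing random consistency from a pairwise loss turns the chance level into a threshold for merging classes. We determined the cost almost exactly for balanced classes, and up to an absolute constant for ReLU features with arbitrary class proportions.

The results concern expected losses and unrestricted encoders, and we report no experiments. The examples concern exact minimizers, so a network stopped early may keep information that they discard. The best constant in Theorem 5.3 and its analogue for the RBF kernel remain open.

# Appendix

## 8. Proof

Throughout, $\bar\eta=\mathbb E[\eta(X)\mid Z]$ and $w(x,x')=\langle\eta(x),\eta(x')\rangle-C$. Thus $-L=\mathbb E[wK]$ and $|w|\le1$. A prime denotes evaluation at $X'$, and $\mathbb E[f;A]=\mathbb E[f\mathbb 1_A]$.

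### 8.1. Proof of Proposition 3.2

The averages of $S_{ij}$, $\mathbf K_{ij}$ and $S_{ij}\mathbf K_{ij}$ are bounded U-statistics, so the limit follows from their strong law.

Now let the problem be balanced. If $\{i,j\}\ne\{1,2\}$, one of $Y_i,Y_j$ is uniform and independent of the other label and of $\mathbf K_{12}$ jointly. Hence $\mathbb E[S_{ij}\mathbf K_{12}]=C\,\mathbb EK$, and

$$
\mathbb E[(\hat C-S_{12})\mathbf K_{12}]=\Big(1-\frac2{n(n-1)}\Big)L(h).
$$

Multiplying by $2n(n-1)$ gives the formula. ∎

### 8.2. Proof of Properties 1–3

**Lemma 8.1.** *Let $\bar G=\mathbb E[G\mid Z,Z']=\langle\bar\eta,\bar\eta'\rangle$. Then $R(h)-R^*\le\big(4k\,\mathbb E(G-\bar G)^2\big)^{1/4}$.*

*Proof.* The matrices $\bar M=\mathbb E\,\bar\eta\bar\eta^T$ and $\Delta=\mathbb E(\eta-\bar\eta)(\eta-\bar\eta)^T$ are positive semidefinite, and their sum is $\mathbb E\,\eta\eta^T$. Therefore

$$
\mathbb E(G-\bar G)^2=\|\bar M+\Delta\|_F^2-\|\bar M\|_F^2\ge\|\Delta\|_F^2\ge(\operatorname{tr}\Delta)^2/k .
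$$

If $b$ maximizes $\eta_y$ and $c$ maximizes $\bar\eta_y$, then

$$
\eta_b-\eta_c\le(\eta_b-\bar\eta_b)+(\bar\eta_c-\eta_c)\le\sqrt2\,\|\eta-\bar\eta\| .
$$

Taking expectations gives $R(h)-R^*\le\sqrt{2\operatorname{tr}\Delta}$. ∎

**Property 1.** We have $\mathbb E(K-S)^2=\mathbb E(K-G)^2+\mathbb E(G-S)^2$, and $h=\eta$ gives $K=G$. Every minimizer therefore has $K=G$ almost surely. Then $G=\bar G$, and Lemma 8.1 applies. ∎

**Property 2.** Put $\psi(a)=\ell(a,0)-\ell(a,1)$, and let $c$ be the constant value of $C\ell(a,1)+(1-C)\ell(a,0)$. Then $\ell(a,s)=c+(C-s)\psi(a)$. Since $\mathbb E(C-S)=0$, the claim holds with the admissible similarity $(\psi\circ\kappa-\psi(0))/(\psi(1)-\psi(0))$. ∎

**Property 3.** The noise matrix is doubly stochastic, so $Y$ is uniform. The rule $Y=X$ is a Bayes rule, which gives the stated $R^*$.

For $r,s$ in group $i$,

$$
w(r,s)=(1-u_i)^2\,\mathbb 1\{r=s\}+\frac{1-(1-u_i)^2}{g_i}-\frac1k>0 .
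$$

Across groups, $w=-1/k$. Hence the unique best $[0,1]$-valued matrix equals 1 within groups and 0 across them. It is attained by sending group $i$ to $z_i$.

By admissibility, every minimizer is constant on each group and distinguishes the groups. Given the group, $Y$ is uniform on it, so the accuracy is $\sum_i(g_i/k)(1/g_i)=N/k$. ∎

### 8.3. Proof of Theorem 5.1

**(a)** Put $K_y(z)=\mathbb E[\kappa(z,Z')\mid Y'=y]\in[0,1]$, and let $u=\mathbb EK_Y(Z)$ and $v=\mathbb E\sum_yK_y(Z)$. Then $\mathbb E[SK]=u/k$ and $\mathbb EK=v/k$. Hence

$$
B=k(1-u)+v=\mathbb E\sum_y\big[k\bar\eta_y(1-K_y)+K_y\big]\ge\mathbb E\sum_y\min(k\bar\eta_y,1).\tag{4}
$$

In particular, $B\ge1$.

Let $p$ be a probability vector on $k$ labels with largest entry $a$. We claim that for each integer $1\le g\le k-1$,

$$
\sum_y\min(kp_y,1)\ge2g+1-g(g+1)a .\tag{5}
$$

Suppose first that $a\ge1/(g+1)$. At most $g$ entries exceed $1/(g+1)$, so the left side is at least

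$$
\sum_y\min((g+1)p_y,1)=g+1-\sum_y\big((g+1)p_y-1\big)_+\ge g+1-g\big((g+1)a-1\big),
$$

which is (5).

Suppose instead that $a<1/(g+1)$. Since $a\ge1/k$, we have $\min(kp_y,1)\ge p_y/a$, so the left side is at least $1/a$. This exceeds the right side by $(1-ga)(1-(g+1)a)/a\ge0$.

If $B<k$, apply (5) to $\bar\eta$ with $g=\lfloor B\rfloor$ and use (4):

$$
\mathrm{Acc}(h)=\mathbb E\max_y\bar\eta_y\ge\frac{2g+1-B}{g(g+1)}=\Lambda(B).
$$

If $B\ge k$, then $\mathrm{Acc}(h)\ge1/k\ge\Lambda(B)$.

**(b)** Each $K_y$ is linear in the feature map. Draw independent standard exponential variables $E_y$ and predict $\arg\max_yK_y(z)/E_y$. For fixed $E_1,\dots,E_k$ this is a linear classifier. Over their randomness it selects $y$ with probability $K_y/\sum_sK_s$.

Reading $0/0$ as 0, Cauchy–Schwarz shows that its mean accuracy is at least

$$
\mathbb E\frac{K_Y}{\sum_sK_s}\ge\mathbb E\frac{K_Y^2}{\sum_sK_s}\ge\frac{u^2}{v}.
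$$

Since $B\le k/2$, (4) gives $v\ge u\ge1/2$ and

$$
u^2\ge1-2(1-u)\ge1-\frac kB(1-u)=\frac vB .
$$

So some choice of the $E_y$ has accuracy at least $1/B$.

**(c)** Let $b$ be a Bayes classifier and take $h(x)=z_{b(x)}$. For the ordinary RBF kernel, let the points $z_r$ recede from one another and pass to the limit.

Put $M_{yc}=\mathbb P(b(X)=c\mid Y=y)$ and $q_c=\frac1k\sum_yM_{yc}$. Then

$$
-k^2L(h)=\sum_{y,c}M_{yc}^2-k\sum_cq_c^2=\|M-\mathbf 1q^T\|_F^2 .
$$

The matrix $M-\mathbf 1q^T$ has zero column sums, so its rank is at most $k-1$. Its trace is $k-1-kR^*$. Its squared Frobenius norm is therefore at least $(k-1-kR^*)^2/(k-1)$, which proves (c).

Finally, (3) follows because $\Lambda(t)\ge1/t$ and $\Lambda(t)\ge(3-t)/2$. ∎

### 8.4. Proof of Theorem 5.2

The bound $\varepsilon_{k,N}\le\varepsilon^+$ is Property 3, with each $u_i$ decreasing to its threshold.

For the lower bound, all $g_i$ lie in one interval on which $\Lambda$ is affine. Thus

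$$
\Lambda\big(1+(k-1)\rho\big)=\Lambda\Big(\sum_i\frac{g_i}k\,g_i\Big)=\sum_i\frac{g_i}k\cdot\frac1{g_i}=\frac Nk .
$$

If a minimizer has accuracy at most $N/k$, Theorem 5.1(a) gives $B\ge1+(k-1)\rho$. Part (c) then gives $\big(1-\frac{kR^*}{k-1}\big)^2\le1-\rho$, so $R^*\ge\varepsilon^-$.

To compare the two bounds, rewrite them as

$$
\varepsilon^+=\frac1{k^2}\sum_i\frac{g_i(g_i-1)}{1+\sqrt{1-g_i/k}},\qquad
\varepsilon^-=\frac1{k^2}\sum_i\frac{g_i(g_i-1)}{1+\sqrt{1-\rho}} .
$$

Let $g=\max_ig_i$ and $x=1-g/k$. Since $2\le g\le\lceil k/2\rceil$ and $k\ge3$, we have $x\ge1/3$. Also, $\rho$ is a weighted mean of the numbers $(g_i-1)/(k-1)\ge(g-2)/k$. Hence

$$
\sqrt{1-\rho}\le\sqrt{x+2/k}\le\sqrt x+\frac1{k\sqrt x},
$$

and so

$$
\frac{\varepsilon^+}{\varepsilon^-}\le\frac{1+\sqrt{1-\rho}}{1+\sqrt x}\le1+\frac1{k(\sqrt x+x)}\le1+\frac{1.1}k .\qquad∎
$$

### 8.5. Proof of Theorem 5.3

Let $z=h_m$ satisfy $L(z)\le\inf L+\delta$ with $0<\delta\le1$. The distribution is fixed, and $o(1)$ refers to $\delta\to0$, uniformly in $z$ and its width. Define

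$$
V(x)=\mathbb E[w(x,X')z(X')],\qquad \varphi=\|V_+\|\le1,\qquad \hat z=V_+/\varphi ,
$$

where $V_+$ is the coordinatewise positive part and $\hat z=0$ when $\varphi=0$. Note that $\langle V,z\rangle\le\langle V_+,z\rangle\le\varphi=\langle V,\hat z\rangle$.

We assign each neuron to a class and show that inputs with little label noise activate mainly the neurons of their own class.

**Step 1: Three optimality conditions.** We prove:

$$
\mathbb E[\varphi\|z-\hat z\|^2]\le5\sqrt\delta;\tag{6}
$$

$$
\mathbb E[wff']\le\mathbb E[\varphi f^2]+2\sqrt\delta\qquad\text{for every } 0\le f\le1;\tag{7}
$$

$$
\sum_j\big(-c_j(T)\big)_+\le\delta\qquad\text{for every measurable set }T,\tag{8}
$$

where $c_j(T)=\mathbb E[wz_jz_j';\,X\in T,\,X'\notin T]$. Condition (7) is an approximate form of the duality between completely positive and copositive matrices (Berman & Shaked-Monderer, 2003). Condition (8) extends to neurons the fact that an optimal community cannot be profitably split (see Traag et al., 2019).

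Put $s=\sqrt\delta$. Replacing $z$ by $z+s(\hat z-z)$ raises $-L$ by at least $2s\,\mathbb E[\varphi-\langle V,z\rangle]-4s^2$. This gain is at most $\delta$. Since $\varphi\|z-\hat z\|^2\le2(\varphi-\langle V,z\rangle)$, (6) follows.

Next add a neuron, replacing $z$ by $(\sqrt s f,\ \chi z)$ with $\chi=\sqrt{1-sf^2}\in[1-s,1]$. We have

$$
\chi\chi'=1-\tfrac s2(f^2+f'^2)-\tfrac12(\chi-\chi')^2 .
$$

So $-L$ rises by at least $s\,\mathbb E[wff']-s\,\mathbb E[f^2\langle V,z\rangle]-s^2/2$. This gives (7).

Finally, replace each neuron having $c_j(T)<0$ by the two neurons $z_j\mathbb 1_T$ and $z_j\mathbb 1_{T^c}$. Norms are unchanged, and $-L$ rises by $2\sum_j(-c_j(T))_+$. This gives (8).

**Step 2: Assign neurons to classes.** Let $T_1,\dots,T_k$ be the regions of a Bayes classifier, and let $\nu=1-\max_y\eta_y$. Put $\iota_r=\mathbb E[\eta_r;T_r^c]$. Then

$$
\sum_r\mathbb E[\nu;T_r]=\sum_r\iota_r=R^* .
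$$

For $x\in T_r$ and every $x'$,

$$
w(x,x')\le\eta_r(x')+\nu(x)-C .\tag{9}
$$

Define the nonnegative vectors

$$
a_r=\mathbb E[z;T_r],\quad D_r=\mathbb E[z;T_r^c],\quad p_r=\mathbb E[\nu z;T_r],\quad q_r=\mathbb E[\eta_rz;T_r^c],\quad m_r=(1-C)a_r+q_r .
$$

Assign neuron $j$ to one class maximizing $a_{rj}$, and let $I_r$ be the set of neurons assigned to $r$. If $j\notin I_r$, then $a_{rj}\le D_{rj}$, so (9) gives

$$
c_j(T_r)\le a_{rj}q_{rj}+p_{rj}D_{rj}-Ca_{rj}D_{rj}\le(p_{rj}+q_{rj}-Ca_{rj})D_{rj}.
$$

For such $j$, put $\xi_{rj}=(Ca_{rj}-p_{rj}-q_{rj})_+$. Since $\xi_{rj}\le D_{rj}$, (8) yields $\sum_{j\notin I_r}\xi_{rj}^2\le\delta$. Moreover, $Cm_{rj}\le p_{rj}+q_{rj}+\xi_{rj}$.

Let $\beta_r=\|m_r\mathbb 1_{I_r^c}\|$. Using $\|p_r\|\le\mathbb E[\nu;T_r]$ and $\|q_r\|\le\iota_r$, we obtain

$$
\sum_r\beta_r\le\frac{2R^*}{C}+o(1).\tag{10}
$$

**Step 3: Bound the harmonic mean of $\varphi$.** Let

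$$
\tau=\min\Big\{C,\frac{1-C}4\Big\},\qquad A_r=T_r\cap\{\nu\le\tau\},\qquad \sigma(x)=1-C-2\nu(x).
$$

On $A_r$ we have $\sigma\ge(1-C)/2$. On $A_r\times A_r$ we have $w\ge(1-\nu)(1-\nu')-C\ge(\sigma+\sigma')/2$. Classes with $\mathbb P(A_r)=0$ contribute nothing below.

Take $t=\delta^{1/8}$ and $f=t\mathbb 1_{A_r}/(\varphi+t)$. Then

$$
\mathbb E[wff']\ge\mathbb Ef\cdot\mathbb E[\sigma f],\qquad \mathbb E[\varphi f^2]\le t\,\mathbb Ef,\qquad \mathbb Ef\ge t\,\mathbb P(A_r)/2 .
$$

Dividing (7) by $t\,\mathbb Ef$ gives

$$
\mathbb E\Big[\frac\sigma{\varphi+t};A_r\Big]\le1+\frac{4\sqrt\delta}{t^2\,\mathbb P(A_r)}=1+o(1).
$$

It follows that $\mathbb P(A_r,\ \varphi\le\sqrt t)=o(1)$. By (6), also $\mathbb P(\varphi>\sqrt t,\ \|z-\hat z\|>t)\le5\sqrt\delta\,t^{-5/2}=o(1)$.

Let $\tilde A_r=A_r\cap\{\varphi>\sqrt t,\ \|z-\hat z\|\le t\}$. On this set $\varphi+t\le(1+\sqrt t)\varphi$. Therefore

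$$
\mathbb P(A_r\setminus\tilde A_r)=o(1),\qquad\mathbb E[\sigma/\varphi;\tilde A_r]\le1+o(1).\tag{11}
$$

The bound 1 does not depend on the size of the class, which is what makes the argument work for unequal classes.

**Step 4: Bound the activation of other classes' neurons.** Let $x\in\tilde A_r$. For $x'\in T_r$ we have $w(x,x')\le1-C$. For $x'\notin T_r$, (9) and $\nu(x)\le C$ give $w(x,x')\le\eta_r(x')$. Hence, coordinatewise,

$$
\varphi\hat z=V_+\le m_r .\tag{12}
$$

Put $M_r=(1-C)\mathbb P(T_r)+\iota_r$, so that $\|m_r\|\le M_r\le1$. On $\tilde A_r$ define

$$
\lambda=\|\hat z\mathbb 1_{I_r^c}\|,\qquad u=\varphi/M_r .
$$

By (12), $\lambda\le\beta_r/\varphi$ and $\sqrt t\le u\le1$.

Write $\Gamma=R^*/(C(1-C))$, and note that $R^*/\tau\le4\Gamma$. From (10) and (11),

$$
\sum_r\mathbb E[\lambda;\tilde A_r]\le4\Gamma+o(1).\tag{13}
$$

Multiplying the inequality in (11) by $M_r$ and subtracting $\mathbb E[\sigma;\tilde A_r]$ gives

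$$
\frac{1-C}2\,\mathbb E[u^{-1}-1;\tilde A_r]\le(1-C)\mathbb P(T_r\setminus A_r)+2\,\mathbb E[\nu;A_r]+\iota_r+o(1).
$$

The first two terms on the right total at most $\frac{1-C}\tau\mathbb E[\nu;T_r]$, by Markov's inequality and $(1-C)/\tau\ge2$. Thus

$$
\sum_r\mathbb E[u^{-1}-1;\tilde A_r]\le\frac{2R^*}\tau+\frac{2R^*}{1-C}+o(1)\le10\Gamma+o(1).\tag{14}
$$

**Step 5: Construct the classifiers.** We have $\mathbb P(\nu>\tau)+\mathbb E[\nu;\nu\le\tau]\le R^*/\tau$. So any classifier $\hat Y$ satisfies

$$
\mathbb P(\hat Y\ne Y)\le4\Gamma+\sum_r\mathbb P(\hat Y\ne r,\ X\in\tilde A_r)+o(1).\tag{15}
$$

For the first claim, output $r$ with probability $\|z\mathbb 1_{I_r}\|^2$, and assign any remaining probability arbitrarily. On $\tilde A_r$, the output differs from $r$ with probability at most $\lambda^2+2t\le\lambda+2t$. Randomization cannot beat the best classifier, so (13) and (15) give $R(z)\le8\Gamma+o(1)$.

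For the second claim, output $\arg\max_r\langle v_r,z\rangle$, where $v_r=m_r\mathbb 1_{I_r}/M_r$, or $v_r=0$ if $M_r=0$. Each $v_r$ has norm at most 1. On $\tilde A_r$, (12) gives

$$
\langle v_r,z\rangle\ge u(1-\lambda^2)-t,\qquad \langle v_y,z\rangle\le\lambda+t\quad(y\ne r).
$$

Suppose that the output is not $r$ and that $\lambda<1/2$. Then $\lambda\ge\frac34u-2t\ge\frac23u$ for small $t$, because $u\ge\sqrt t$. Consequently

$$
2\lambda+\tfrac13(u^{-1}-1)\ge\tfrac43u+\tfrac1{3u}-\tfrac13\ge1 .
$$

The left side is also at least 1 when $\lambda\ge1/2$, and it is always nonnegative. It therefore dominates $\mathbb 1\{\hat Y\ne r\}$ on $\tilde A_r$. By (13)–(15), the error is at most $(4+8+\frac{10}3)\Gamma+o(1)\le16\Gamma+o(1)$. ∎

### 8.6. Proof of Theorem 5.4

**Step 1: Fix the chance level.** Take a finite problem, called a block, whose own chance agreement is $c_0\le1$. Combine $H>1/C$ copies of it, on disjoint inputs and labels, each with mass $(1-\theta)/H$. Add one input of mass $\theta$ with a new deterministic label.

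The chance agreement is now $\theta^2+(1-\theta)^2c_0/H$. By continuity it equals $C$ for some $\theta\in(0,\sqrt C)$, and $\theta\to\sqrt C$ as $H\to\infty$.

Between different pieces $w=-C$. These pairs contribute nonnegatively to $L$, and they contribute zero if the pieces use disjoint neurons. Suppose that the block objective $F=\mathbb E[(G-C)K]$, computed under the block's distribution, attains its maximum. Then minimizers of $L$ exist, and each maximizes $F$ on every copy.

The Bayes error is $1-\theta$ times that of the block. Any lower bound on the error in the block carries over with the same factor.

**Step 2: The block for (a).** Fix a small $\beta>0$ such that $\gamma=C+\beta$ satisfies $\gamma^2<C$ and $\gamma+\beta<1$. Let $J\ge1/C$ be an integer, and define $p\in(0,1)$ by

$$
\frac p{1-p}=\frac{C-\gamma^2}{\beta\sqrt J}.
$$

The labels are $0$, the indices $j\in\{1,\dots,J\}$, and the pairs $(j,i)\in\{1,\dots,J\}^2$. One input has mass $p$ and label 0. There are $J^2$ further inputs $x_{ji}$ of equal mass, with

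$$
\eta(x_{ji})=(1-\gamma-\beta)e_{(j,i)}+\beta e_j+\gamma e_0 .
$$

The Bayes error of the block is positive and at most $C+2\beta$.

Let $z_0$ and $z_{ji}$ be the features. Put $\mu_j=\frac1J\sum_iz_{ji}$ and $\mu=\frac1J\sum_j\mu_j$. We have $F=\sum_y\|\mathbb E\,\eta_yz\|^2-C\|\mathbb Ez\|^2$. The term $y=0$ and the last term together equal

$$
(1-C)p^2\|z_0\|^2+2p(1-p)\beta\langle z_0,\mu\rangle-(C-\gamma^2)(1-p)^2\|\mu\|^2 .
$$

Completing the square and using the choice of $p$ gives

$$
F=c_1\|z_0\|^2-c_2\big\|\mu-z_0/\sqrt J\big\|^2+c_3\sum_j\|\mu_j\|^2+c_4\sum_{j,i}\|z_{ji}\|^2 ,
$$

with constants $c_1,\dots,c_4>0$. All four terms are maximal at once when $z_{ji}$ is the $j$th basis vector of $\mathbb R^J$ and $z_0=\mathbf 1/\sqrt J$.

Every maximizer therefore has $\|\mu_j\|=1$, which forces $z_{j1}=\dots=z_{jJ}$. Conditionally on the inputs $x_{j1},\dots,x_{jJ}$, no label has probability above $\gamma$. The error in the block is thus at least $(1-p)(1-\gamma)$.

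Taking $\beta$ small, then $J$ large so that $p$ is small, and then $H$ large proves (a).

**Step 3: The block for (b).** Take $J$ equally likely inputs with $\eta(x_i)=\alpha e_i+\frac{1-\alpha}J\mathbf 1$, where $0<\alpha<\sqrt C$. For large $J$, every pair has $G\le\alpha^2+(1-\alpha^2)/J<C$, including pairs of identical inputs.

Hence $z\equiv0$ is the only maximizer of $F$. Its error is $1-1/J$, while the Bayes error is $(1-\alpha)(1-1/J)$. Taking $\alpha$ close to $\sqrt C$, and then $J$ and $H$ large, proves (b).

**Step 4: The ratio.** By (a) and (b), the supremum of $R(h)/R^*$ is at least

$$
\max\Big\{\frac{1-C}C,\ \frac1{1-\sqrt C}\Big\}=\frac{\max\{(1-C)^2,\ C(1+\sqrt C)\}}{C(1-C)} .
$$

The first entry of the numerator exceeds 0.46 for $C\le0.3$, and the second does for $C\ge0.3$. The upper bound is Theorem 5.3. ∎

### 8.7. Proof of Theorem 6.1

**(a)** Let $U=\mathbf K^\circ/\|\mathbf K^\circ\|$, with $U=0$ if $\mathbf K^\circ=0$. By (1), $d_N=-\langle U,(\boldsymbol Y\boldsymbol Y^T)^\circ\rangle$. Put $\mathbf G_{ij}=\langle\eta(X_i),\eta(X_j)\rangle$. Then

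$$
\mathbb E[d_N\mid X_1,\dots,X_n]=-\langle U,\mathbf G^\circ\rangle\ge-\|\mathbf G^\circ\| .
$$

Equality holds for $h=\eta$. Every minimizer therefore satisfies $\mathbf G^\circ=\|\mathbf G^\circ\|U$ almost surely, where $U$ depends only on $Z_1,\dots,Z_n$.

Given $Z$, draw $\eta$ and $\tilde\eta$ independently from the conditional law of $\eta(X)$. Let $\Sigma$ be the support of the law of $(\eta,\tilde\eta)$. For $n$ independent such pairs, the two Gram matrices satisfy

$$
\langle\mathbf G^\circ,\tilde{\mathbf G}^\circ\rangle=\|\mathbf G^\circ\|\,\|\tilde{\mathbf G}^\circ\|\tag{16}
$$

almost surely. By continuity, (16) holds on all of $\Sigma^n$.

Let $(a,b)\in\Sigma$. By symmetry $(b,a)\in\Sigma$. Also $(b,b)\in\Sigma$, since $\mathbb E[\mathbb P(\eta\in O\mid Z)^2]>0$ for every neighborhood $O$ of $b$.

Apply (16) to the pairs $(a,b),(b,a),(b,b),\dots,(b,b)$. If $W_i$ is the indicator matrix of the index pairs containing $i$, then

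$$
\mathbf G^\circ=\langle a-b,b\rangle W_1^\circ,\qquad \tilde{\mathbf G}^\circ=\langle a-b,b\rangle W_2^\circ .
$$

For $n\ge3$, the vectors $W_1^\circ$ and $W_2^\circ$ are distinct and have equal norm. So (16) forces $\langle a-b,b\rangle=0$. Exchanging $a$ and $b$ gives $\langle a-b,a\rangle=0$, and hence $a=b$.

Thus $\eta=\tilde\eta$ almost surely. It follows that $\eta=\bar\eta$, and so $R(h)=R^*$.

**(b)** The limit follows from the strong law for U-statistics. Since $K$ is a function of $(Z,Z')$,

$$
-\frac{L(h)}{\mathrm{sd}(K)}=\frac{\operatorname{Cov}(K,\bar G)}{\mathrm{sd}(K)}\le\mathrm{sd}(\bar G)\le\mathrm{sd}(G).
$$

Under the hypothesis, $\mathrm{sd}(\bar G)\ge(1-\delta)\,\mathrm{sd}(G)$. As $0\le G\le1$ and $\mathbb EG=C$,

$$
\mathbb E(G-\bar G)^2=\operatorname{Var}G-\operatorname{Var}\bar G\le2\delta\operatorname{Var}G\le2\delta C .
$$

Lemma 8.1 completes the proof. ∎
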